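\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\def\sn{|\!|\!|}
\def\<{\leqslant}
\def\>{\geqslant}
\def\Im{\mathrm{Im}\,}
\def\mR{\mathbb{R}}
\def\mC{\mathbb{C}}
\def\Tr{\mathrm{Tr}}
\def\ad{\mathrm{ad}}
\def\rT{\mathrm{T}}
\def\re{\mathrm{e}}
\def\rd{\mathrm{d}}
\def\bP{\mathbf{P}}
\def\bE{\mathbf{E}}
\def\bM{\mathbf{M}}
\def\bJ{\mathbf{J}}
\def\cS{\mathcal{S}}
\def\cG{\mathcal{G}}
\def\cE{\mathcal{E}}
\def\fH{\mathfrak{H}}
\def\fK{\mathfrak{K}}
\def\eps{\epsilon}

\begin{document}
\begin{frontmatter}

\title{Complex Singularities and the Exact Limits of Localisation for Open Quantum Anharmonic Oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the moment-generating function (MGF) of a multimode open quantum oscillator with vacuum input fields, whose quadratic Hamiltonian is perturbed by a nonconstant potential of one linear combination of the system variables. We assume that the potential is bounded and holomorphic in a strip about the real axis, and that its force is observable through the coupling to the fields, which is automatic for a stable oscillator. If the potential has singularities of finite order, such as poles or algebraic branch points, and the initial MGF is finite near the origin, we find the domain of the MGF at every positive time, up to one critical surface. This surface is determined by the linear dynamics and the distance from the singularities to the real axis, and does not depend on the strength of the potential. For entire potentials with two-sided growth bounds of order $\sigma$ and sufficiently light-tailed initial states, the logarithmic tail probabilities are of order $-r(\ln r)^{1/\sigma}$. For every potential in the class, all quadratic-exponential moments and all Gaussian-weighted $L^2$-norms of the MGF are infinite at every positive time, whatever the initial state.
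\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Open quantum oscillators in optics and superconducting circuits are often designed with linear models, the nonlinear terms being treated as a perturbation. The validity of such a model, and the number of basis states needed in a simulation, depend on how likely the system variables are to make large excursions. These probabilities are estimated through exponential moments, so it is important to know which of these moments exist.

For variables of position-momentum type, \cite{V_2022} bounds the quadratic-exponential moments (QEMs) by Gaussian-weighted $L^2$-norms of the moment-generating function (MGF), which is assumed to be finite everywhere. That work applies the bounds to open quantum harmonic oscillators (OQHOs) and suggests extending them to nonlinear systems in the Weyl quantisation form of (\cite{V_2015}). Sufficient conditions for bounded QEMs under Lur'e type perturbations of the Hamiltonian are discussed in (\cite{VP_2012}). More recent results include the propagation of polynomial moments (\cite{GMR_2023}), exponential photon number moments for the lossy driven Kerr oscillator (\cite{KMHM_2026}), and the use of such moments in Fock space truncation (\cite{UQC_2026}). All these are upper bounds. In the opposite direction, the support of the evolving state and the irreducibility of the dynamics have been described qualitatively (\cite{H_2014,FG_2025}).

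We determine the best possible bounds when a bounded analytic potential $V(c^\rT X)$ is added to the Hamiltonian of an OQHO with the variables $X$, commutation matrix $\Theta$ and dynamics matrix $A$. The additional force is bounded, so a classical oscillator would keep its Gaussian tails. The quantum oscillator does not, provided the force is observable through the fields. Suppose $V$ has singularities of finite order at distance $d$ from the real axis, and the initial MGF is finite everywhere. The main result (Theorem~\ref{th:dom}) then gives
\begin{equation}
\label{main}
    \limsup_{r\to+\infty}
    \frac{1}{r}\ln \bP(v^\rT X(t)\> r)
    =
    -\frac{d}{\max_{0\< s\< t}|v^\rT \re^{sA}\Theta c|}
\end{equation}
for every $t>0$ and every $v$ for which the denominator is nonzero. For entire potentials with two-sided growth bounds of order $\sigma$ and, for example, Gaussian initial states, we obtain the tail exponent $r(\ln r)^{1/\sigma}$ up to constant factors (Theorem~\ref{th:entire}). For every nonconstant potential in the class, both sides of the QEM bound of (\cite{V_2022}) are infinite at every positive time and for every initial state (Theorem~\ref{th:QEM}).

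The upper bounds use conjugation by exponential weights, as in (\cite{CT_1973}). The difficulty with the lower bounds is interference: the large momenta generated by $V$ at one time can be cancelled by those generated just afterwards. This cancellation occurs in isolated systems, for which (\ref{main}) is false. To exclude it, we start from the known idea that differentiation with respect to the times of quantum jumps produces iterated commutators (\cite{H_2014}). We make it quantitative by an interpolation argument in the manner of (\cite{G_1939}), and then use the logarithmic convexity of MGFs to reach the singularities. To our knowledge, the resulting inequality (Theorem~\ref{th:key}) and the formula (\ref{main}) are new.

The material is arranged as follows.
Section~\ref{sec:sys} introduces the systems and the standing assumptions.
Section~\ref{sec:trans} transports the MGF in both directions of time.
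Section~\ref{sec:key} derives the inequality from the jump expansion.
Section~\ref{sec:QEM} applies it to the tails and the QEMs.
Sections~\ref{sec:dom} and \ref{sec:entire} treat potentials with singularities and entire potentials.
Section~\ref{sec:ex} gives a one-mode example, and
Section~\ref{sec:conc} summarises the results.
Appendix~\ref{sec:app} contains the coherent state calculations.

\section{Open quantum anharmonic oscillators}\label{sec:sys}

Let $X$ be a vector of $n=2\nu$ self-adjoint operators which form an irreducible Weyl representation, on $\fH_0=L^2(\mR^\nu)$, of the relations $[X,X^\rT]=2i\Theta$. The matrix $\Theta$ is real, antisymmetric and nonsingular. The Hamiltonian is
$$
    H:=\tfrac12 X^\rT RX+V(Y),
    \qquad
    Y:=c^\rT X,
$$
where $R=R^\rT\in\mR^{n\times n}$ and $c\in\mR^n\setminus\{0\}$. The system is coupled to vacuum fields through the operators $NX$, where $N\in\mR^{m\times n}$ and $m$ is even. In the calculus of (\cite{HP_1984}),
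$$
    \rd X=(AX+2\Theta cV'(Y))\rd t+B\rd W,
$$
with $A:=2\Theta(R+N^\rT JN)$, $B:=2\Theta N^\rT$, $J:=I_{m/2}\otimes\bJ$ and $\bJ:={\scriptsize\begin{bmatrix}0&1\\-1&0\end{bmatrix}}$. Two assumptions are in force throughout.

\emph{(A1)} The function $V:\mR\to\mR$ is not constant and has a bounded holomorphic extension to a strip $|\Im z|<y$ for some $y>0$.

\emph{(A2)} $NA^j\Theta c\ne0$ for some integer $j\>0$.

We denote by $d\in(0,+\infty]$ the supremum of such $y$ in (A1) and put, for $|y|<d$,
$$
    U(y):=\!\!\sup_{|\Im z|\<|y|}\!\!|V(z)|,
    \quad
    \omega(y):=\sup_{x\in\mR}|V(x+iy)-V(x)|.
$$
Assumption (A1) covers the nonconstant Weyl quantised potentials $\int\re^{i\lambda Y}\widehat V(\rd\lambda)$ with $\int\re^{\eps|\lambda|}|\widehat V|(\rd\lambda)<+\infty$ for some $\eps>0$.

Assumption (A2) holds whenever $A$ is Hurwitz. Indeed, $A^\rT\Theta^{-1}+\Theta^{-1}A=4N^\rT JN$. If (A2) fails, then $\re^{sA^\rT}\Theta^{-1}\re^{sA}\Theta c$ is therefore constant in $s$ and equal to $c$, so that $\re^{sA}$ does not tend to zero.

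The reduced system state is $\rho_t=\cS_t(\rho_0)$, where $\cS_t$ is the trace-preserving semigroup associated with
\begin{align*}
    L_a&:=(NX)_{2a-1}+i(NX)_{2a},\qquad a=1,\ldots,m/2,\\
    G&:=-iH-\tfrac12\textstyle\sum_aL_a^\dagger L_a=:G_0-iV(Y).
\end{align*}
We use three standard facts about it; see (\cite{D_1977,F_1999}) and, for $V=0$, (\cite{AFP_2022}).

Firstly, the closure of $G$ from the Schwartz space generates a contraction semigroup, and $\cS_t$ has the jump expansion
\begin{align}
\label{jump}
    \cS_t(\rho)&=\sum_{k\>0}\ \sum_{a_1,\ldots,a_k}\int D\rho D^\dagger\,\rd\tau_1\ldots\rd\tau_k,\\
\nonumber
    D&:=\re^{\tau_1G}L_{a_1}\cdots\re^{\tau_kG}L_{a_k}\re^{(t-\tau_1-\ldots-\tau_k)G},
\end{align}
with the integral taken over $\tau_1,\ldots,\tau_k\>0$ whose sum does not exceed $t$.

Secondly, the generator of $\cS_t$ differs from that of the OQHO semigroup $\cS^0_t$ (with $V=0$) by the bounded map $-i[V(Y),\cdot]$.

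Thirdly, the distribution of $u^\rT X$ in $\cS_t^0(\rho)$ is that of $u^\rT\re^{tA}X$ in $\rho$, convolved with the centred Gaussian law of variance $u^\rT\Sigma_tu$. Here, $\Sigma_t:=\int_0^t\re^{sA}BB^\rT\re^{sA^\rT}\rd s$.

With $Q:=X^\rT X$, the MGF, the QEMs and the weighted norms of (\cite{V_2022}) are
\begin{gather*}
    \Psi_t(u):=\bE\re^{u^\rT X(t)},
    \qquad
    \Xi_t(\mu):=\bE\re^{\frac{\mu}{2}Q(t)},\\
    \sn\Psi_t\sn_P^2:=\int_{\mR^n}\re^{-u^\rT Pu}\Psi_t(u)^2\rd u.
\end{gather*}
Expectations $\bE$ and probabilities $\bP$ are defined through spectral measures, and the value $+\infty$ is allowed. For vectors $\chi\in\fH_0$, we use the norms
$$
    \|\chi\|_\delta:=\sup_{|u|\<\delta}\|\re^{u^\rT X/2}\chi\|.
$$
The letter $C$ denotes positive constants which may change from line to line.

\begin{lem}
\label{lem:class}
For any state, there is a classical random vector $\xi$ in $\mR^n$ with the following properties.

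(a) For each $u$, the law of $u^\rT\xi$ is that of $u^\rT X$ convolved with the centred Gaussian law of variance $u^\rT\sqrt{-\Theta^2}u$.

(b) $|\xi|$ can be coupled with a random variable $\zeta$, distributed as $\sqrt Q$, so that $\bP(||\xi|-\zeta|\>r\mid\zeta)\<C\re^{-r^2/C}$ for all $r\>0$.

Furthermore, for $0<\eps\<\delta\<1$ and $j=1,\ldots,n$,
\begin{equation}
\label{cauchy}
    \|X_j\chi\|_{\delta-\eps}\<C\eps^{-1}\|\chi\|_\delta.
\end{equation}
The constants depend only on $\Theta$.
\end{lem}

The proof is in Appendix~\ref{sec:app}. By (a), the logarithm of an MGF becomes convex upon adding a fixed quadratic form. By (\ref{cauchy}), a vector with $\|\chi\|_\delta<+\infty$ for some $\delta>0$ is a Schwartz function. Also, (a) and (b) imply that, for unit vectors $v$,
\begin{align}
\label{Q1}
    \bP(|v^\rT X|\>2r)&\<2\bP(Q\>r^2)+C\re^{-r^2/C},\\
\label{Q2}
    \bP(Q\>r^2)&\<\sum_{j=1}^n\bP\Big(|X_j|\>\frac{r}{4\sqrt n}\Big)+C\re^{-r^2/C}.
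\end{align}

\section{Two-sided transport of the MGF}\label{sec:trans}

Let $u\in\mR^n$ and $y:=u^\rT\Theta c$. If $y\ne0$, then $Y$ and $-u^\rT X/(2y)$ form a position-momentum pair. We can then identify $\fH_0$ with $L^2(\mR,\fK)$, for a Hilbert space $\fK$, so that $Y$ is the multiplication by $x$ and
\begin{equation}
\label{shift}
    (\re^{u^\rT X/2}\chi)(x)=\chi(x+iy).
\end{equation}
By the Paley-Wiener theorem, the domain of this operator is the Hardy space $H^2$ of the strip between $\mR$ and $\mR+iy$. Hence, if $|y|<d$, then on this domain
\begin{equation}
\label{inter}
    \re^{u^\rT X/2}V(Y)=V(Y+iy)\re^{u^\rT X/2}.
\end{equation}
This also holds for $y=0$, when the two operators commute. We associate with the linear dynamics the functions
$$
    y_u(s):=u^\rT\re^{sA}\Theta c,
    \qquad
    b_t(u):=\sup_{0\<s\<t}|y_u(s)|.
$$

\begin{lem}
\label{lem:trans}
If $b_t(u)<d$, then, for any initial state,
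\begin{equation}
\label{trans}
    \re^{-\Delta_t(u)}\Psi_0(\re^{tA^\rT}u)\<\Psi_t(u)\<\re^{\Delta_t(u)}\Psi_0(\re^{tA^\rT}u),
\end{equation}
with infinite values allowed, where
$$
    \Delta_t(u):=\frac12u^\rT\Sigma_tu+2\int_0^t\omega(y_u(s))\rd s.
$$
If $A$ is Hurwitz and $b_\infty(u)<d$, then the MGF of any invariant state satisfies $\ln\Psi(u)\<\Delta_\infty(u)<+\infty$.
\end{lem}
\begin{pf}
For $\eps>0$, let $w(x):=\re^x(1+\eps\re^{x/2})^{-2}$. This function and its derivatives are bounded, and $|w''|\<w$.

Take $v\in\mR^n$ with $y:=v^\rT\Theta c\in(-d,d)$. Put $S:=\re^{v^\rT X/2}$, $T:=(1+\eps S)^{-1}$ and $F:=ST$, so that $T+\eps F=1$ and $F^2=w(v^\rT X)$. By (\ref{inter}),
\begin{align*}
    FV(Y)&=FV(Y)(T+\eps F)\\
    &=TV(Y+iy)F+(1-T)V(Y)F.
\end{align*}
Thus $FV(Y)=(V(Y)+E)F$ with $\|E\|\<\omega(y)$, and hence
\begin{equation}
\label{comm}
    \pm i[V(Y),w(v^\rT X)]\preccurlyeq2\omega(y)w(v^\rT X).
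\end{equation}

Now let $u_\tau:=\re^{(t-\tau)A^\rT}u$ and $\beta(\tau):=\Tr(\rho_\tau w(u_\tau^\rT X))>0$. The map $v\mapsto w(v^\rT X)$ is bounded and strongly continuous, so $\beta$ is continuous. Duhamel's formula gives $\rho_{\tau+h}=\cS_h^0(\rho_\tau)-ih[V(Y),\rho_\tau]+o(h)$ in the trace norm as $h\to0+$. Together with the convolution property of $\cS^0_h$, this shows that $\beta$ has the right derivative
$$
    \tfrac12|B^\rT u_\tau|^2\Tr(\rho_\tau w''(u_\tau^\rT X))
    +\Tr(\rho_\tau\, i[V(Y),w(u_\tau^\rT X)]).
$$
By (\ref{comm}), its modulus is at most $(\frac12|B^\rT u_\tau|^2+2\omega(y_u(t-\tau)))\beta(\tau)$. Therefore, $|\ln\beta(t)-\ln\beta(0)|\<\Delta_t(u)$, and (\ref{trans}) follows by monotone convergence as $\eps\to0$.

For an invariant state, let $t\to+\infty$ first. Then $\beta(0)\to w(0)\<1$, while $\beta(t)$ does not depend on $t$. The quantity $\Delta_\infty(u)$ is finite because $\omega(y)=O(|y|)$ as $y\to0$.
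\hfill$\blacksquare$
\end{pf}

For Hurwitz $A$, invariant states exist. Indeed, by (\ref{trans}), the time averages of $\rho_t$ for a Gaussian $\rho_0$ have bounded $\bE Q$, and so have limit points in the trace norm.

\section{A lower bound from the jump expansion}\label{sec:key}

We first recover the derivatives of the potential from commutators. Here, $\ad_G:=[G,\cdot]$, and all operators act on the Schwartz space.

\begin{lem}
\label{lem:ad}
There are $L\in\{L_1,\ldots,L_{m/2}\}$ and $j\>0$ such that, with $Z:=\ad_G^j(L)$, the operator $V^{(\ell)}(Y)$ is a constant multiple of $\ad_Z^{\ell-1}([G,Z])$ for every $\ell\>3$.
\end{lem}
\begin{pf}
The complex span $\cE$ of all the operators $\ad_{G_0}^j(L_a)$ consists of linear forms in $X$. The Heisenberg generator $\cG_0$ of the OQHO commutes with taking adjoints and acts on a linear form $Z=z^\rT X$ as
$$
    z^\rT AX=\cG_0(Z)=-[G_0,Z]+\textstyle\sum_a[Z,L_a]L_a^\dagger,
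$$
where the $[Z,L_a]$ are scalars. Hence, $\cE+\cE^\dagger$ is invariant under $\cG_0$. It contains the entries of $NX$, and so those of $NA^jX$ for all $j$. Since $[NA^jX,Y]=2iNA^j\Theta c$, assumption (A2) shows that $Y$ does not commute with $\cE$.

Choose $L=L_a$ for which the scalar $\varkappa:=[Y,\ad_{G_0}^j(L)]$ is nonzero for some $j$, and take the least such $j$. The preceding commutators commute with $V(Y)$, so $Z=\ad_G^j(L)=\ad_{G_0}^j(L)$ is a linear form. Now, $[G,Z]=[G_0,Z]-i\varkappa V'(Y)$. The first term is annihilated by $\ad_Z^2$, and $\ad_Z$ acts on functions of $Y$ as differentiation multiplied by $-\varkappa$.
\hfill$\blacksquare$
\end{pf}

\begin{thm}
\label{th:key}
Suppose $\Psi_0$ is finite near the origin, and $t>0$. Then there is a nonzero vector $\psi$, with $|\psi\rangle\langle\psi|\preccurlyeq\rho_t$, which has the following property. For any $\ell\>3$ and $\alpha\in(0,1)$, there is a constant $C$ such that the vectors $\psi_k:=V^{(\ell)}(Y)^k\psi$ satisfy
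\begin{equation}
\label{key}
    \langle\psi_k,E\psi_k\rangle\<(2k)^{Ck}(\Tr(\rho_tE))^\alpha
\end{equation}
for all $k\>1$ and all operators $0\preccurlyeq E\preccurlyeq1$.
\end{thm}
\begin{pf}
\emph{Choice of $\psi$.} By Lemmas~\ref{lem:class}(a) and \ref{lem:trans}, there is $\delta\in(0,1]$ such that $\delta|\Theta c|<d$ and $\Psi_\tau$ is bounded on the ball $|u|\<\delta$ for all $\tau\<t$. Since $\re^{TG}\rho_{t-T}(\re^{TG})^\dagger\to\rho_t$ as $T\to0+$, we can fix $0<T<\min(1,t)$ for which this operator is nonzero and $\|A\|T\<\delta/3$. A suitably scaled eigenvector $\phi$ of $\rho_{t-T}$ then satisfies
$$
    |\phi\rangle\langle\phi|\preccurlyeq\rho_{t-T},
    \qquad
    \|\phi\|_\delta<+\infty,
    \qquad
    \psi:=\re^{TG}\phi\ne0.
$$
The term of (\ref{jump}) without jumps gives $|\psi\rangle\langle\psi|\preccurlyeq\rho_t$.

Take $L$ and $j$ from Lemma~\ref{lem:ad}, put $K:=\ell k$, and define on the cube $[0,T/K]^K$ the function
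$$
    f(\tau):=\re^{\tau_1G}L\cdots\re^{\tau_KG}L\,\re^{(T-\tau_1-\ldots-\tau_K)G}\phi.
$$
All terms of (\ref{jump}) are positive semi-definite, so that
\begin{equation}
\label{small}
    \int_{[0,T/K]^K}\|\sqrt Ef(\tau)\|^2\rd\tau\<p:=\Tr(\rho_tE)\<1.
\end{equation}

\emph{Derivatives of $f$.} For $0<\eps\<\delta'\<\delta$, the relations (\ref{cauchy}) and (\ref{inter}) yield
\begin{equation}
\label{sc1}
    \|G\chi\|_{\delta'-\eps}+\|L\chi\|_{\delta'-\eps}\<C\eps^{-2}\|\chi\|_{\delta'}.
\end{equation}
Also, $|\re^{hG}\chi\rangle\langle\re^{hG}\chi|\preccurlyeq\cS_h(|\chi\rangle\langle\chi|)$. If $|u|\<\delta'-\|A\|h$, then $|\re^{sA^\rT}u|\<\delta'$ for $0\<s\<h$. Hence, by Lemma~\ref{lem:trans},
\begin{equation}
\label{sc2}
    \|\re^{hG}\chi\|_{\delta'-\|A\|h}\<\re^{Ch}\|\chi\|_{\delta'},
    \qquad
    0\<\|A\|h\<\delta'.
\end{equation}
If $\|\chi\|_{\delta'}$ is finite, these bounds show that
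$$
    \re^{hG}\chi-\chi-hG\chi=\int_0^h(h-s)\re^{sG}G^2\chi\,\rd s=O(h^2)
$$
in every norm with index less than $\delta'$. Thus $f$ is smooth on the closed cube and can be differentiated factor by factor.

A partial derivative of order $M$ is a signed sum of $2^M$ products. Each contains $M+K$ factors $G$ or $L$, and semigroup factors of total duration $T$. Applying (\ref{sc1}) with $\eps=\delta/(3(M+K))$ to the former and (\ref{sc2}) to the latter lowers the index of the norm by at most $2\delta/3$. Therefore,
\begin{equation}
\label{gevrey}
    \|\partial^\beta f(\tau)\|\<(C(M+K))^{2(M+K)},
    \qquad
    |\beta|=M,
\end{equation}
with $C$ independent of $M$, $K$ and $\tau$.

The operator $\partial_{\tau_i}-\partial_{\tau_{i+1}}$ (with $\partial_{\tau_{K+1}}:=0$) replaces the $i$th factor $L$ in $f$ by its commutator with $G$. By Lemma~\ref{lem:ad}, $V^{(\ell)}(Y)^k$ is a linear combination of products of $K$ factors, each equal to $\ad_G^j(L)$ or $\ad_G^{j+1}(L)$. It follows that
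\begin{equation}
\label{comb}
    \psi_k=\sum_{|\beta|\<(j+1)K}e_\beta\,\partial^\beta f(0),
    \qquad
    \sum_\beta|e_\beta|\<C^k,
\end{equation}
with scalar coefficients $e_\beta$.

\emph{Interpolation.} Let $M:=qK$, where the integer $q$ is so large that $\frac{q-j-1}{2q+1}\>\frac{\alpha}{2}$. We write $\Gamma$ for factors bounded by $(2k)^{Ck}$, with $C$ independent of $k$, $E$ and the parameter $\eta\in(0,T/K]$ below.

Let $\Pi$ be the Taylor polynomial of $\sqrt Ef$ at $0$ of degree $M-1$. By (\ref{gevrey}), $\|\sqrt Ef-\Pi\|\<\Gamma\eta^M$ on $[0,\eta]^K$. In view of (\ref{small}), the root mean square of $\|\Pi\|$ over this cube is at most $\eta^{-K/2}\sqrt p+\Gamma\eta^M$.

A univariate polynomial $h$ of degree less than $M$ satisfies the classical inequalities $\|h'\|\<CM^2\|h\|$ and $|h(0)|\<M\|h\|$ in the norm of $L^2([0,1])$, as is seen by expanding it in Legendre polynomials. They extend to Hilbert space valued polynomials. Applying them in each variable gives, for $|\beta|\<(j+1)K$,
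$$
    \|\sqrt E\,\partial^\beta f(0)\|\<\Gamma\eta^{-(j+1)K}(\eta^{-K/2}\sqrt p+\eta^M).
$$
If $p=0$, let $\eta\to0$. Otherwise, take $\eta:=\frac TKp^{1/(2M+K)}$, which bounds the right-hand side by $\Gamma p^{\frac{q-j-1}{2q+1}}\<\Gamma p^{\alpha/2}$. Together with (\ref{comb}), this proves (\ref{key}).
\hfill$\blacksquare$
\end{pf}

\section{Tail lower bounds and divergence of QEMs}\label{sec:QEM}

Since $E$ in (\ref{key}) need not be a projection, the vectors $\psi_k$ can be introduced at an earlier time and then evolved. For a fixed $t>0$, we call a pair $(v,s)$ \emph{normalised} if
$$
    0\<s<t,
    \qquad
    y_v(s)=b_s(v)=1.
$$
Any $u$ with $b_t(u)>0$ can be written as $u=\lambda v$, with $(v,s)$ normalised and $\lambda>0$ arbitrarily close to $b_t(u)$. For this, take $s$ to maximise $|y_u|$ on $[0,t']$, with $t'<t$ close to $t$. If $y_u(s)<0$, replace $(c,V(x))$ by $(-c,V(-x))$, which changes neither the system nor any of our hypotheses.

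\begin{lem}
\label{lem:meas}
Suppose $\Psi_0$ is finite near the origin, $(v,s)$ is normalised, $\alpha\in(0,1)$, and $g:=V^{(\ell)}$ with $\ell\>3$. Then there are a nonzero $\psi\in L^2(\mR,\fK)$ and finite measures $\varpi_0,\varpi_1,\ldots$ on $\mR$, with the transforms $\Phi_k(\lambda):=\int\re^{\lambda x}\varpi_k(\rd x)$, such that $\Phi_0(\lambda)\<\Psi_t(\lambda v)$, $\Phi_k(0)\<\sup_\mR|g|^{2k}$ and
\begin{equation}
\label{dom}
    \varpi_k(I)\<(2k)^{Ck}\bP(v^\rT X(t)\in I)^\alpha
\end{equation}
for all $k\>1$ and Borel sets $I$.

Moreover, if $|\lambda|<d$ and $\Psi_t(\lambda v)<+\infty$, then $\psi$ belongs to the Hardy space of the strip between $\mR$ and $\mR+i\lambda$, and the integrals
$$
    I_k(\lambda):=\int_\mR|g(x+i\lambda)|^{2k}\|\psi(x+i\lambda)\|^2\rd x
$$
satisfy, with $C$ independent of $k\>0$ and $\lambda$,
\begin{equation}
\label{PhiI}
    |\ln\Phi_k(\lambda)-\ln I_k(\lambda)|\<C(\lambda^2+U(\lambda)).
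\end{equation}
\end{lem}
\begin{pf}
Apply Theorem~\ref{th:key} at time $t-s$, put $\psi_0:=\psi$, and let $\varpi_k$ be the unnormalised distribution of $v^\rT X$ in $\cS_s(|\psi_k\rangle\langle\psi_k|)$. The bounds for $\Phi_0$ and $\Phi_k(0)$ follow from $|\psi\rangle\langle\psi|\preccurlyeq\rho_{t-s}$. For (\ref{dom}), take $E$ to be the image of the spectral projection of $v^\rT X$ for the set $I$ under the dual of $\cS_s$.

Use the representation (\ref{shift}) for the vector $\re^{sA^\rT}v$, for which $y=1$. Lemma~\ref{lem:trans}, on a time interval of length $s$, compares $\Phi_k(\lambda)$ with $\|\re^{\lambda v^\rT\re^{sA}X/2}\psi_k\|^2$. For $k=0$, it shows that this norm is finite, so $\psi$ is in the Hardy space. The squared norm then equals $I_k(\lambda)$ for every $k$, and (\ref{PhiI}) follows since $\Delta_s(\lambda v)\<C(\lambda^2+U(\lambda))$.
\hfill$\blacksquare$
\end{pf}

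We will also use the Paley-Zygmund inequality. If $\Phi$ is the transform of a finite measure $\varpi$, $\lambda>0$ and $\Phi(2\lambda)<+\infty$, then
\begin{equation}
\label{PZ}
    \Phi(\lambda)\>2\re^{\lambda r}\Phi(0)
    \ \Longrightarrow\
    \varpi([r,+\infty))\>\frac{\Phi(\lambda)^2}{4\Phi(2\lambda)}.
\end{equation}

\begin{thm}
\label{th:QEM}
Let $t>0$. If $\Psi_0$ is finite near the origin and $b_t(v)>0$, then, for some $C$ and all large $r$,
\begin{equation}
\label{univ}
    \bP(v^\rT X(t)\>r)\>\re^{-Cr\ln r}.
\end{equation}
For an arbitrary initial state, $\Xi_t(\mu)=\sn\Psi_t\sn_P=+\infty$ for all $\mu>0$ and $P\succ0$.
\end{thm}
\begin{pf}
We may assume that $(v,s)$ is normalised. Let $g:=V'''$ and $\gamma(\lambda):=\sup_x|g(x+i\lambda)|$. Then $\gamma(0)>0$ by (A1). Fix $\lambda\in(0,d/2)$ with $\Psi_t(2\lambda v)<+\infty$, using Lemma~\ref{lem:trans}.

We claim that $\gamma(\lambda)>\gamma(0)$. Otherwise, $|g|\<\gamma(0)$ in the strip $|\Im z|\<\lambda$ by reflection and the three lines theorem. Translate $V$ by real points at which $|g|$ tends to $\gamma(0)$, and pass to a locally uniform limit. The limit is bounded, while its third derivative is a nonzero constant by the maximum principle. This is impossible.

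The function $\psi$ is holomorphic near the line $\mR+i\lambda$, and so is nonzero almost everywhere on it. Hence, (\ref{PhiI}) gives $\Phi_k(\lambda)^{1/(2k)}\to\gamma(\lambda)$ as $k\to+\infty$. Also, $\Phi_k(0)\<\gamma(0)^{2k}$ and $\Phi_k(2\lambda)\<C^k$. If $k:=\lceil C_1r\rceil$ with $C_1$ large enough, then (\ref{PZ}) yields $\varpi_k([r,+\infty))\>C^{-k}$ for large $r$. Now (\ref{univ}) follows from (\ref{dom}).

Suppose $\Xi_t(\mu)$ or $\sn\Psi_t\sn_P$ is finite. Then $\ln\Psi_t(u)\<C(1+|u|^2)$ for all $u$. In the first case, this holds because $\xi$ in Lemma~\ref{lem:class} has Gaussian tails. In the second case, the squared MGF of $\xi$ is convex, and so does not exceed its average over the unit ball about $u$. The first inequality in (\ref{trans}) now makes $\Psi_0$ finite near the origin. Hence, (\ref{univ}) holds for $v=\Theta c$, which contradicts the Gaussian tail bound implied by the estimate for $\Psi_t$.
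\hfill$\blacksquare$
\end{pf}

\section{The domain of the MGF for potentials with singularities}\label{sec:dom}

We say that $V$ has \emph{singularities of finite order} if $d<+\infty$, some derivative of $V$ is unbounded on a bounded subset of the strip $|\Im z|<d$, and, for some $\kappa\>1$,
\begin{equation}
\label{fin}
    U(d-\eta)\<C\eta^{-\kappa},
    \qquad
    0<\eta\<d.
\end{equation}
Examples are all nonconstant rational functions bounded on $\mR$, the P\"oschl-Teller well $-1/\cosh^2z$ with $d=\pi/2$, and the soft Coulomb potential $-(1+z^2)^{-1/2}$ with $d=1$. Another is the energy $-\sqrt{1-\tau\sin^2(z/2)}$ of a Josephson junction with transparency $\tau\in(0,1)$, for which $d=2\,\mathrm{arcosh}(1/\sqrt\tau)$.

The next lemma removes the unknown function $\psi$ from the estimates.

\begin{lem}
\label{lem:div}
Let $F$ and $g$ be holomorphic near the disc $|z-z_0|\<\varrho$. Suppose $\ln|F|\<a$ and $\ln|g^kF|\<b$ on the disc, and $\ln|F(z_0)|\>-a$. Then, at its interior points,
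$$
    k\ln|g(z)|\<b+\frac{4a\varrho}{\varrho-|z-z_0|}.
$$
\end{lem}
\begin{pf}
The mean of $\ln|F|$ over the boundary circle is at least $-a$, so the mean of its negative part $\ln^-|F|$ is at most $2a$. The subharmonic function $k\ln|g|-b$ does not exceed $\ln^-|F|$ on the circle. The Poisson kernel at $z$ is at most $2\varrho/(\varrho-|z-z_0|)$.
\hfill$\blacksquare$
\end{pf}

\begin{thm}
\label{th:dom}
Suppose $V$ has singularities of finite order, $\Psi_0$ is finite near the origin, and $t>0$.

(a) If $b_t(u)<d$, then $\Psi_t(u)$ is finite if and only if $\Psi_0(\re^{tA^\rT}u)$ is finite.

(b) If $b_t(u)>d$, then $\Psi_t(u)=+\infty$.

(c) If $\Psi_0$ is finite everywhere, then (\ref{main}) holds whenever $b_t(v)>0$, and
\begin{equation}
\label{Qrate}
    \limsup_{r\to+\infty}\frac1r\ln\bP(Q(t)\>r^2)
    =-\frac{d}{\max_{0\<s\<t}|\re^{sA}\Theta c|}.
\end{equation}
If $A$ is Hurwitz, both formulas also hold in every invariant state, with the maxima taken over $s\>0$.
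\end{thm}
\begin{pf}
Part (a) is contained in Lemma~\ref{lem:trans}. To prove (b), suppose $b_t(u)>d$ and $\Psi_t(u)<+\infty$. Write $u=\lambda_2v$ with $(v,s)$ normalised and $\lambda_2>d$. Note that $\Psi_t(\lambda v)\<1+\Psi_t(u)$ for $0\<\lambda\<\lambda_2$.

Fix $\ell\>3$, $\lambda_1\in(d,\lambda_2)$ and $\alpha\in(\lambda_1/\lambda_2,1)$, and apply Lemma~\ref{lem:meas} with $g=V^{(\ell)}$. Markov's inequality and (\ref{dom}) give $\varpi_k([x,+\infty))\<(2k)^{Ck}\min(1,\re^{-\alpha\lambda_2x})$. Hence, for some $C_1>0$,
$$
    \Phi_k(\lambda_1)\<(2k)^{C_1k},
    \qquad
    k\>1.
$$
For any $\lambda_0\in(0,d)$, the function $g$ is bounded in the strip $|\Im z|\<\lambda_0$. Thus (\ref{PhiI}) gives $\Phi_k(\lambda)\<C_0^k$ on $[0,\lambda_0]$. The constant $C_0\>1$ depends on $\lambda_0$, but $C_1$ does not. By the convexity of $\ln\Phi_k$,
\begin{equation}
\label{boot}
    \max_{0\<\lambda\<d}\Phi_k(\lambda)\<C_0^k(2k)^{\beta k},
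    \qquad
    \beta:=C_1\frac{d-\lambda_0}{\lambda_1-\lambda_0}.
\end{equation}
Since $\lambda_1>d$, we can fix $\lambda_0$ so close to $d$ that $\beta\<1/(\kappa+1)$.

The function $\psi$ is holomorphic in the strip $0<\Im z<d$. Choose a unit vector $e\in\fK$ with $F:=\langle e,\psi(\cdot)\rangle\not\equiv0$. Choose also $h\in(2d/3,d)$ such that $F$ has no zeros on $\mR+ih$. Let $\eta>0$ be small and $d/3\<\Im z\<d-2\eta$. The mean value inequality on the disc of radius $\eta$ about $z$ gives
$$
    |g(z)^kF(z)|^2\<\frac1\eta\max_{0\<\lambda\<d-\eta}I_k(\lambda),
    \qquad
    k\>0.
$$
By (\ref{PhiI}), (\ref{fin}) and (\ref{boot}), it follows that, for such $z$,
$$
    \ln|F|\<C\eta^{-\kappa},
    \quad
    \ln|g^kF|\<\frac\beta2k\ln k+Ck+C\eta^{-\kappa},
$$
with $C$ independent of $k$ and $\eta$.

The disc with centre $x+ih$ and radius $d-h-2\eta$ lies in this region. We apply Lemma~\ref{lem:div} to it at the point $x+i(d-3\eta)$, with $k:=\lceil\eta^{-\kappa-1}\rceil$. Uniformly over $x$ in any bounded interval,
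\begin{align*}
    \ln|g(x+i(d-3\eta))|
    &\<\frac\beta2\ln k+C+\frac{C\eta^{-\kappa-1}}{k}\\
    &\<\frac12\ln\frac1\eta+C.
\end{align*}
Thus $V^{(\ell)}(x+iy)=O((d-y)^{-1/2})$ as $y\to d$, locally uniformly in $x$. Integration over $y$ and reflection show that $V^{(\ell-1)}$, and hence every lower derivative, is bounded on bounded subsets of the strip $|\Im z|<d$. Since $\ell\>3$ is arbitrary, this contradicts the hypothesis on $V$ and proves (b).

For (c), recall that the upper limit of $\frac1r\ln\bP(\zeta\>r)$, for a real random variable $\zeta$, is minus the abscissa of convergence of its MGF. Hence, (a) and (b) imply (\ref{main}).

By Lemma~\ref{lem:class}(b), $\sqrt Q$ and $|\xi|$ have the same abscissa. For each $\eps>0$, there are finitely many unit vectors $v_i$ with $|\xi|\<(1+\eps)\max_iv_i^\rT\xi$. By Lemma~\ref{lem:class}(a), this abscissa is therefore the radius of the largest open ball about the origin on which $\Psi_t$ is finite. The radius equals $d/\max_{|v|=1}b_t(v)$, which gives (\ref{Qrate}).

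Finally, the MGF of an invariant state is finite for $b_\infty(u)<d$ by Lemma~\ref{lem:trans}. It is infinite for $b_\infty(u)>d$ by (b) with $t$ large, and the same reasoning applies.
\hfill$\blacksquare$
\end{pf}

In particular, for these potentials the MGF is not finite everywhere at any positive time. The rates (\ref{main}) and (\ref{Qrate}) do not change when $V$ is multiplied by an arbitrarily small nonzero constant.

\section{Tail probabilities for entire potentials}\label{sec:entire}

When $d=+\infty$, the growth of $V$ in the complex plane takes over the role of the singularities. Suppose that, for some $\sigma\>1$ and all large $y$,
\begin{equation}
\label{order}
    \frac{y^\sigma}{C}\<\ln\max_{|z|\<y}|V(z)|\<\ln U(y)\<Cy^\sigma.
\end{equation}
This holds with $\sigma=1$ for nonconstant trigonometric polynomials, with $\sigma=2$ for the Gaussian well $-\re^{-z^2}$, and with $\sigma=2q$ for $-\re^{-z^{2q}}$, where $q$ is a positive integer.

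\begin{thm}
\label{th:entire}
Suppose $d=+\infty$, (\ref{order}) holds, and
\begin{equation}
\label{init}
    \ln\Psi_0(u)\<\re^{C(1+|u|^\sigma)},
    \qquad
    u\in\mR^n.
\end{equation}
Let $t>0$, and let $\zeta$ be either $\sqrt{Q(t)}$, or $|v^\rT X(t)|$ with $b_t(v)>0$. Then, for some $C$ and all large $r$,
\begin{equation}
\label{law}
    \frac1Cr(\ln r)^{1/\sigma}\<-\ln\bP(\zeta\>r)\<Cr(\ln r)^{1/\sigma}.
\end{equation}
\end{thm}
\begin{pf}
By Lemma~\ref{lem:trans}, $\Psi_t$ also satisfies (\ref{init}). Chernoff's inequality with the parameter $(\eps\ln r)^{1/\sigma}$, for a small $\eps>0$, gives the first inequality in (\ref{law}) for $|v^\rT X(t)|$ with any $v$. In view of (\ref{Q1}) and (\ref{Q2}), it remains to prove the second inequality for $|v^\rT X(t)|$ with $(v,s)$ normalised.

Apply Lemma~\ref{lem:meas} with $g=V'''$. By Cauchy's estimates and integration, $g$ satisfies growth bounds of the form (\ref{order}). The function $\psi$ is now entire. Put $\Lambda_k(\lambda):=\int\re^{\lambda|x|}\varpi_k(\rd x)$, so that $\Phi_k(\lambda')\<\Lambda_k(\lambda)\<\Phi_k(\lambda)+\Phi_k(-\lambda)$ for $|\lambda'|\<\lambda$. For large $\lambda$ and all $k\>0$, (\ref{PhiI}) gives
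$$
    \ln\Lambda_k(2\lambda)\<Ck\lambda^\sigma+\re^{C\lambda^\sigma}.
$$

Choose a scalar component $F$ of $\psi$ and a real $z_0$ with $F(z_0)\ne0$. On the disc $|z-z_0|\<\lambda-1$, the mean value inequality and (\ref{PhiI}) yield
$$
    \ln|F|\<\re^{C\lambda^\sigma},
    \qquad
    \ln|g^kF|\<\tfrac12\ln\Lambda_k(\lambda)+\re^{C\lambda^\sigma}.
$$
Lemma~\ref{lem:div}, at a point where $|g|$ attains its maximum over $|z-z_0|\<\lambda/2$, gives $\ln\Lambda_k(\lambda)\>k\lambda^\sigma/C-\re^{C\lambda^\sigma}$. Hence, there is $C_1$ such that, for large $\lambda$ and all $k\>\re^{C_1\lambda^\sigma}$,
$$
    \ln\Lambda_k(\lambda)\>k\lambda^\sigma/C_1,
    \qquad
    \ln\Lambda_k(2\lambda)\<C_1k\lambda^\sigma.
$$

For large $r$, take
$$
    \lambda:=\Big(\frac{\ln r}{2C_1}\Big)^{1/\sigma},
    \qquad
    k:=\lceil2C_1r\lambda^{1-\sigma}\rceil.
$$
Then $k\>\sqrt r=\re^{C_1\lambda^\sigma}$ and $\lambda r\<k\lambda^\sigma/(2C_1)$. Since $\Lambda_k(0)\<C^k$, the inequality (\ref{PZ}) applies to the image of $\varpi_k$ under $x\mapsto|x|$ and gives $\varpi_k(\{|x|\>r\})\>\re^{-C_1k\lambda^\sigma}$. By (\ref{dom}),
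$$
    -\ln\bP(|v^\rT X(t)|\>r)\<Ck\ln r\<Cr(\ln r)^{1/\sigma},
$$
as required.
\hfill$\blacksquare$
\end{pf}

The condition (\ref{init}) holds for every initial state with a finite QEM for some $\mu>0$. By Lemma~\ref{lem:trans}, it also holds for the invariant states when $A$ is Hurwitz.

\section{A damped one-mode oscillator}\label{sec:ex}

Let $X=(q,p)^\rT$, $\Theta=\frac12\bJ$, $R=I_2$, $Y=q$ and $N=\sqrt\gamma I_2$, with $\gamma>0$. Then $A=\bJ-\gamma I_2$ is Hurwitz, and
$$
    \re^{sA}\Theta c=-\tfrac12\re^{-\gamma s}(\sin s,\cos s)^\rT.
$$
Suppose $V$ has singularities of finite order. By Theorem~\ref{th:dom}, in every invariant state, the exponential moments $\bE\re^{\lambda p}$ and $\bE\re^{\lambda\sqrt Q}$ are finite for $0<\lambda<2d$ and infinite for $\lambda>2d$. For the position, the threshold is
$$
    \frac{2d}{\max_{s\>0}\re^{-\gamma s}|\sin s|}
    =
    2d\sqrt{1+\gamma^2}\,\re^{\gamma\arctan(1/\gamma)},
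$$
which tends to the finite limit $2d$ as $\gamma\to0+$.

At $\gamma=0$, assumption (A2) fails. The ground state $\phi$ of $H$ is then invariant. Since $V$ is bounded, the Feynman-Kac formula gives the pointwise bound $|\phi|\<C\re^{-(q^2+p^2)/2}|\phi|$, with the oscillator semigroup on the right. By Mehler's formula, $q$ has Gaussian tails in this state. Thus both (\ref{main}) and (\ref{univ}) fail, and (A2) cannot be omitted. Arbitrarily weak damping replaces the Gaussian position tails by exponential ones.

\section{Conclusion}\label{sec:conc}

For OQHOs perturbed by a nonconstant potential which is bounded and holomorphic in a strip and observable through the fields, the QEMs and the weighted norms of the MGF are infinite at all positive times. The localisation which remains is governed by the potential in the complex plane. For suitable initial states, singularities of finite order give the exact exponential rates (\ref{main}) and (\ref{Qrate}), and entire potentials satisfying (\ref{order}) give the law (\ref{law}). We have not determined the MGF on the surface $b_t(u)=d$ or the best constants in (\ref{law}). Potentials of several variables, and the exact rate for potentials which are smooth up to the boundary of their strip, are also left open.

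\appendix
\section{Proof of Lemma~\ref{lem:class}}\label{sec:app}

Let $\pm i\theta_k$, with $\theta_k>0$, be the eigenvalues of $\Theta$. As in \cite[Section~2]{V_2022}, $X$ is a linear image of $\nu$ standard position-momentum pairs. In terms of their number operators $n_k$, we have $Q=4\sum_k\theta_k(n_k+\frac12)$. The real covariance matrix of $X$ in their vacuum state is $\sqrt{-\Theta^2}$.

In the Bargmann representation (\cite{F_1989}), a unit vector is an entire function $F$ on $\mC^\nu$ for which $\pi^{-\nu}|F(z)|^2\re^{-|z|^2}$ is a probability density, the Husimi function. It is the convolution of the Wigner functions of the vector and of the vacuum. Let $\xi$ be the corresponding linear image of $z$, so that $|\xi|^2=4\sum_k\theta_k|z_k|^2$. This gives (a), and mixed states are obtained by averaging.

Integration over the arguments of the $z_k$ shows that the joint law of the $|z_k|^2$ is a mixture over the outcomes of $n_1,\ldots,n_\nu$. Given these outcomes, the $2|z_k|^2$ are independent $\chi^2$ variables with $2n_k+2$ degrees of freedom. Conditionally, $|\xi|$ is thus distributed as the norm of a centred Gaussian vector. Its covariance matrix is bounded by $2\max_k\theta_k$, and its mean square is $Q+2\sum_k\theta_k$. Gaussian concentration gives (b).

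By (a), for $|u|\<1$ and a unit vector $\chi$, the quantity $\|\re^{u^\rT X/2}\chi\|^2$ is within constant factors of the classical expectation $\bM\re^{u^\rT\xi}$. The weight $\re^{u^\rT\xi-|z|^2}$ is proportional to $\re^{-|z-z_u|^2}$, with $z_u$ linear in $u$. The operators $X_j$ are linear combinations of the multiplications by $z_k$ and the derivatives $\partial_{z_k}$. Expansion in powers of $z-z_u$ gives
$$
    \int|\partial_{z_k}F|^2\re^{-|z-z_u|^2}\rd z
    \<
    \int|z-z_u|^2|F|^2\re^{-|z-z_u|^2}\rd z.
$$
Hence, $\|\re^{u^\rT X/2}X_j\chi\|^2\<C\bM((1+|\xi|^2)\re^{u^\rT\xi})$. Since $1+|\xi|^2\<C\eps^{-2}\sum_k\cosh(\eps\xi_k)$, this implies (\ref{cauchy}).
\hfill$\blacksquare$

\end{document}
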